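# The Price of Unknown Heavy-Tailed Noise in Interval-Dynamic Regret Is Inverse Ackermann

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online convex optimizer that is told the Lipschitz constant $G$, the noise scale $\sigma$, and the moment order $p\in(1,2]$ can guarantee expected regret
$$
O\big(GD\sqrt{nq}+\sigma Dn^{1/p}q^{(p-1)/p}\big),\qquad q=2+P_I/D+\log(T/n),
$$
on every interval $I$ of length $n$, against every comparator of path length $P_I$. We determine the factor by which this guarantee deteriorates when the statistics are withheld. It is $\Theta(\alpha(T))$, where $\alpha$ is the inverse Ackermann function. Over moment orders $p\ge p_0$ it is $\Theta(\alpha(\min\{T,p_0/(p_0-1)\}))$, and one learner attains this for all $p_0$ at once. Thus, for each fixed $p$, the known parameter-free adaptation cost $\log^2T$ falls to $1+\log(T/n)$, but the constant cannot be uniform in $p$. A uniform constant is possible with adaptation cost $f(T)(1+\log(T/n))$ exactly when $f$ dominates one of $\log,\log^*,\log^{**},\ldots$.

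## 1. Introduction

A quiet stretch of heavy-tailed feedback is ambiguous. The mean gradient may have changed, or the rare observations that carry most of the mean may not have arrived yet. A learner evaluated on every time window must react in the first case and hold its position in the second. Known noise statistics tell it how long to wait. Without them it must rely on the past, and different moment orders draw different conclusions from the same past.

Let $D$ be the domain diameter, $G$ the bound on mean subgradients, and $\sigma^p$ the bound on conditional $p$th noise moments. For an interval $I$ of length $n$ and a comparator with path length $P_I$, we use the notation of Aggarwal [1]:
$$
\Lambda_I=1+P_I/D,\qquad \rho=(p-1)/p,\qquad \chi_T(n)=1+\log(T/n),
$$
$$
\mathcal B_I(q)=GD\sqrt{nq}+\sigma Dn^{1/p}q^\rho .
$$
That paper obtains $O(\mathcal B_I(\Lambda_I+\chi_T(n)))$ with $G,\sigma,p$ supplied and $O(\mathcal B_I(\Lambda_I+\log^2(2T)))$ without them, and it leaves the gap open. Both constants are uniform in $p$. We ask whether this uniformity is itself an obstacle: can one learner match the supplied-statistics bound for all moment orders with a single constant?

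**Main result and its significance.** It cannot, and the loss is exactly inverse Ackermann. Theorem 4.4 gives a learner that uses none of $G,\sigma,p,I,P_I$ and satisfies
$$
\mathbb E\operatorname{Regret}_I(u)\le C\Big[GD\sqrt{nq}+\alpha(\min\{T,1/\rho\})\,\sigma Dn^{1/p}q^\rho\Big],\qquad q=\Lambda_I+\chi_T(n). \tag{1.1}
$$
For each fixed $p$, this closes the gap in [1]. Corollary 5.2 shows that the factor $\alpha$ is necessary, even when $G$ is supplied and the comparator is constant.

One may instead insist on a uniform constant and enlarge the adaptation cost. Corollary 5.3 identifies all multipliers of $\chi_T(n)$ that permit this. The cost $\chi_T(n)\log^*T$ is attainable, as is $\chi_T(n)\log^{**}T$, and no attainable multiplier has least growth.

**Technical novelty: sharing clipping costs along a tree.** The learner combines clipped gradient methods with geometrically spaced time scales. A fast method ignores most of a large observation, and the resulting bias can accumulate on long windows. We offset it by adding a fee to the method's loss. Estimating every fee separately repeats the estimation cost, while sharing estimates through all intermediate scales makes the fees add up. We share them along a tree, whose degrees control the first cost and whose height controls the second.

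**Technical novelty: nested rare events.** The lower bound superposes $K$ sources of rare spikes. On every short window, the observed history has a second explanation with $p$ close to one and noise comparable to a single source. Under that explanation, the optimal decision on the window is reversed. The construction fits into any horizon beyond an Ackermann-type function of $K$.

**Contributions.**

1. **Interval tracking at the supplied-statistics rate.** Algorithm 1 achieves (1.1) with one gradient query and $O(\log T)$ projections per round.
2. **A local theorem for a general tree.** Theorem 4.3 separates the effects of degree and height, and Proposition 3.1 constructs the trees.
3. **Matching lower bounds.** Theorem 5.1 and its corollaries determine the multiplicative price and the attainable multipliers of $\chi_T(n)$.

## 2. Related Work

**Dynamic and interval regret.** Zinkevich [20] analyzed projected gradient steps against moving comparators, and Ader [19] attains the optimal path-length dependence with a shared gradient. Strongly adaptive regret [6] was combined with dynamic regret in [5, 18]. The relation between the two objectives is examined in [16]. These works assume bounded gradients. Our master is a chain of two-expert combinations, each of which loses little to its slower input. This design comes from [7, 9, 11].

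**Heavy tails and adaptation.** Liu [12] shows that AdaGrad attains the optimal full-horizon static rate without the noise statistics. Aggarwal [2] treats full-horizon dynamic regret under marginal moments. Heavy-tailed expert advice is studied in [13, 15]. In particular, Shibukawa and Ito [15] adapt to an unknown moment order through the function $\min\{x^2/b,x\}$, which we also use. We measure adaptation by a worst-case ratio, as Carmon and Hinder [4] do for stochastic optimization. Hiding a rare atom is a standard source of lower bounds [8, 10]; our contribution there is the nested arrangement.

**Calibration and trees.** The closest work is [1], which supplies the model and the benchmark and proves that the factor $\log(T/n)^\rho$ is necessary in an explicit regime. We take from it the idea of calibrating penalties with weighted counters and bounding the expected overshoot by an exponential test. Our counters are reflected at zero, as in Page's procedure [14], so that they constrain every interval. The trade-off between degree and height is analogous to the inverse-Ackermann trade-offs for range queries [3, 17].

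**Table 1.** Guarantees on every fixed interval against moving comparators. All hidden constants are uniform in $p$.

| Result | Statistics supplied | Expected regret |
|---|---|---|
| Aggarwal [1] | $G,\sigma,p$ | $O(\mathcal B_I(\Lambda_I+\chi_T(n)))$ |
| Aggarwal [1] | None | $O(\mathcal B_I(\Lambda_I+\log^2(2T)))$ |
| Theorem 4.4(b), $s=2$ | None | $O(\mathcal B_I(\Lambda_I+\chi_T(n)\log^*T))$ |
| Theorem 4.4(a) | None | $O(\alpha(\min\{T,1/\rho\})\,\mathcal B_I(\Lambda_I+\chi_T(n)))$ |
| Corollary 5.2 | None, or $G$ | $\Omega(\alpha(T)\,\mathcal B_I(\Lambda_I+\chi_T(n)))$ on some instance and interval |

## 3. Setup and Information Model

The learner knows the horizon $T\ge2$ and a compact convex set $\mathcal X\subset\mathbb R^d$ of Euclidean diameter $D>0$. Let $\mathcal F_t$ be generated by its seed and the observations $g_1,\ldots,g_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The decision $x_t\in\mathcal X$, the convex $G$-Lipschitz loss $\ell_t$, and a subgradient $v_t\in\partial\ell_t(x_t)$ are $\mathcal F_{t-1}$-measurable. An instance is *admissible* for $(G,\sigma,p)$ if, almost surely,
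$$
\mathbb E_{t-1}g_t=v_t,\qquad \|v_t\|\le G,\qquad \mathbb E_{t-1}\|g_t-v_t\|^p\le\sigma^p .
$$
We assume $G>0$, since otherwise regret vanishes.

For a deterministic interval $I\subset[T]$ and comparator $u_t\in\mathcal X$, put $\operatorname{Regret}_I(u)=\sum_{t\in I}[\ell_t(x_t)-\ell_t(u_t)]$. The path length $P_I$ sums $\|u_{t+1}-u_t\|$ over consecutive rounds of $I$. By convexity and unbiasedness,
$$
\mathbb E\operatorname{Regret}_I(u)\le\mathbb E\sum_{t\in I}\langle g_t,x_t-u_t\rangle,\qquad \operatorname{Regret}_I(u)\le GDn. \tag{3.1}
$$
Throughout, $C$ denotes a universal constant that may change between lines. A power of two may have a negative exponent.

**Levels and moment scales.** Set $N=\lceil\log_2T\rceil$. Level $j\in\{0,\ldots,N\}$ has time scale $m_j=2^{N-j}$, so larger indices are faster. Define
$$
X_t=\|g_t\|,\qquad \phi_b(x)=\min\{x^2/b,x\},\qquad \psi_j=Gm_j^{-1/2}+\sigma m_j^{-\rho},\qquad \tau_j=m_j\psi_j .
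$$
The quantities $\psi_j,\tau_j$ appear only in the analysis. Since $\rho\le1/2$,
$$
\psi_j\le\psi_{j+1}\le\sqrt2\,\psi_j,\qquad \tau_{j+1}\le\tau_j/\sqrt2. \tag{3.2}
$$
For every predictable $b$,
$$
\mathbb E_{t-1}\phi_b(X_t)\le2\psi_j\quad\text{on }\{b\ge\tau_j\}. \tag{3.3}
$$
Indeed, $\phi_b(x+y)\le2\phi_b(x)+2\phi_b(y)$ for $x,y\ge0$, as one checks according to whether $\max\{x,y\}\le b$. Now use $\phi_b(G)\le G^2/b$ and $\phi_b(y)\le y^pb^{1-p}$ with $y=\|g_t-v_t\|$.

**The Ackermann hierarchy.** On the positive integers, let $F_0(x)=2x$ and $F_{s+1}(x)=F_s^{(x)}(x)$, where the superscript denotes iteration. Thus $F_1(x)=x2^x$. Each $F_s$ is strictly increasing, $F_{s+1}\ge F_s$, and
$$
F_{s+1}(x)\ge F_s(F_s(x))\ge 2F_s(x)\qquad(x\ge2). \tag{3.4}
$$
The inverse functions are
$$
\alpha_s(x)=\min\{r\ge1:F_s(r)\ge x\},\qquad \alpha(x)=\min\{s\ge1:F_s(2)\ge x\}.
$$
The functions $\alpha_1,\alpha_2,\alpha_3,\ldots$ have the orders of $\log,\log^*,\log^{**},\ldots$. By (3.4), $\alpha(2x)\le\alpha(x)+1$.

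**Trees on the levels.** For an integer $w\ge1$, a *$w$-tree* is a rooted tree on $\{0,\ldots,N\}$, numbered in preorder, in which node $r$ has at most $2(r+w)$ children. Every subtree is then an interval of integers. Let $\operatorname{path}(r)$ consist of $r$ and its ancestors, excluding the root. The *discounted height* is
$$
H_\rho=\max_{1\le r\le N}\sum_{i\in\operatorname{path}(r)}2^{-\rho(r-i)}\ \ge1 .
$$

**Proposition 3.1 (Shallow trees).**

(a) There is a $1$-tree with $H_\rho\le C\alpha(\min\{T,1/\rho\})$ for all $\rho\in(0,1/2]$.

(b) For each $s\ge1$, there is a $w$-tree with $w^2\le9\alpha_s(T)$ and $H_\rho\le s+2$ for all $\rho$.

Appendix A gives the constructions.

## 4. Algorithm and Interval-Dynamic Guarantees

### 4.1 The chain master

Fix a $w$-tree. Level $j$ maintains a point $y_{t,j}\in\mathcal X$ and, for $j\ge1$, a weight $\lambda_{t,j}\in(0,1]$. The decision is
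$$
z_{t,0}=y_{t,0},\qquad z_{t,j}=z_{t,j-1}+\lambda_{t,j}(y_{t,j}-z_{t,j-1}),\qquad x_t=z_{t,N}. \tag{4.1}
$$

For each $k$, restrict the tree to $\{0,\ldots,N-k\}$ and add $k$ to every node. In this copy, rooted at $k$, write $\operatorname{par}_k(j)$, $\operatorname{path}_k(j)$, and $S_{k,j}$ for the parent, path, and subtree of $j$. Put $\operatorname{par}_k(k)=k$. The *subtree weights* are
$$
\omega_{t,k,k}=1,\qquad \omega_{t,k,j}=\min\Big\{1,\sum_{i\in S_{k,j}}\lambda_{t,i}\Big\}\quad(j>k).
$$

A *guess* $a$ is a power of two, regarded as a candidate value of $\psi_j$. A *test* is a triple $(k,j,l)$ with $k\le j$ and $\operatorname{par}_k(j)\le l\le j$. For each test and guess, a counter starts at $Q_0=0$ and follows
$$
Z_t=\omega_{t,k,j}\min\Big\{\frac{\phi_{m_ja}(X_t)}{m_la},1\Big\},\qquad c_t=\frac{\omega_{t,k,j}}{m_l},\qquad Q_t=(Q_{t-1}+Z_t-c_t)_+ . \tag{4.2}
$$
The guess is *rejected for level $j$* when $Q_t>\kappa_l:=l+w+1$. It is also rejected for level $0$ when $X_t>m_0a$. Rejections are permanent.

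Let $\hat a_{t,j}$ be twice the largest guess rejected for level $j$ before round $t$, or zero if there is none. Define the estimate, clipping threshold, and fee by
$$
a_{t,j}=\max_i\hat a_{t,i}\min\{1,m_i/m_j\},\qquad b_{t,j}=m_ja_{t,j},\qquad \pi_{t,j}=12\max_{k<j}\sum_{i\in\operatorname{path}_k(j)}a_{t,i}, \tag{4.3}
$$
with $\pi_{t,0}=0$. All three are predictable and nondecreasing in $t$. As functions of $j$, $a_{t,j}$ is nondecreasing and $b_{t,j}$ is nonincreasing.

A round is *active* if some earlier observation is nonzero. On active rounds, $a_{t,j}$ and $b_{t,j}$ are powers of two, and we let $B_{t,j}$ be the least power of two that is at least $b_{t,j}+4\pi_{t,j}$. On other rounds, $B_{t,j}=0$.

**Algorithm 1 (Chain master with shared calibration).** Start all $y_j$ at a point of $\mathcal X$, with $\lambda_j=2^{-j}$. On round $t$:

1. Compute (4.3) and $B_{t,j}$. For $j\ge1$, if $m_j$ divides $t-1$ or $B_{t,j}\ne B_{t-1,j}$, raise $\lambda_j$ to $\max\{\lambda_j,2^{-j}\}$. Denote the resulting weights by $\lambda_{t,j}$.
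2. Play (4.1) and observe $g_t$.
3. If the round is active, set $\tilde g_{t,j}=g_t\,b_{t,j}/\max\{b_{t,j},X_t\}$ and
$$
y_{t+1,j}=\Pi_{\mathcal X}\big(y_{t,j}-D\tilde g_{t,j}/b_{t,j}\big).
$$
For $j\ge1$, also set $\beta_{t,j}=\langle\tilde g_{t,j},y_{t,j}-z_{t,j-1}\rangle/D$ and
$$
\lambda_j\leftarrow\min\big\{1,\ \lambda_{t,j}\exp(-(\beta_{t,j}+\pi_{t,j})/B_{t,j})\big\}.
$$
4. Update all counters and record the rejections.

Only finitely many counters need to be stored. With $M=\max_{r\le t}X_r$, a guess $a\ge M$ has had $Z_r\le c_r$ throughout, so its counters are zero. A guess $a<M/m_0$ is already rejected for level $0$, and rejecting it elsewhere cannot change (4.3). This leaves $O(\log T)$ guesses for each of $O(\log^3T)$ tests. A round therefore uses $N+1$ projections and $O(d\log T+\log^4T)$ further exact-real operations.

### 4.2 Calibration inequalities and the local theorem

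Suppose $a_{t,j}\le a$ on the last round of an interval $J$, where $a$ is a guess. Then every test $(k,j,l)$ satisfies, pathwise,
$$
\sum_{t\in J}\omega_{t,k,j}\big[\min\{\phi_{m_ja}(X_t),m_la\}-a\big]\le(\kappa_l+1)m_la. \tag{4.4}
$$
To see this, note that $a$ was not rejected for level $j$ before that round and that $Z_t\le1$. Hence $\sum_{t\in J}(Z_t-c_t)\le Q_{\max J}\le\kappa_l+1$.

**Lemma 4.1 (Expected overshoot).** The variable $U=\max_ja_{T,j}/\psi_j$ satisfies $\mathbb EU\le C$.

*Proof.* By (3.2), $\psi_i\min\{1,m_i/m_j\}\le\psi_j$. Thus $U\le\max_j\hat a_{T,j}/\psi_j$.

Fix a test $(k,j,l)$ and a guess $a=\xi\psi_j$ with $\xi\ge8$. By (3.3), $\mathbb E_{t-1}Z_t\le2c_t/\xi$. Put $\gamma=\log(\xi/2)>1$. Since $Z_t\in[0,1]$,
$$
\mathbb E_{t-1}e^{\gamma(Z_t-c_t)}\le(1+c_t)e^{-\gamma c_t}\le1 .
$$
Also $e^{\gamma Q_t}\le e^{\gamma(Q_{t-1}+Z_t-c_t)}+\gamma c_t$, because $e^{-\gamma c_t}+\gamma c_t\ge1$. Therefore $e^{\gamma Q_t}-\gamma\sum_{r\le t}c_r$ is a supermartingale. Stop it at the first crossing of $\kappa_l$ and use $\sum_tc_t\le T/m_l\le2^l$. The test rejects $a$ with probability at most
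$$
(2/\xi)^{l+w+1}(1+\gamma2^l)\le8\cdot2^{-l}\,4^{1-w}\,\xi^{-2}\log\xi .
$$

For each $k\le l$, at most $2(l+1)(l+w)$ nonroot nodes have a parent at most $l$. Hence at most $3w(l+1)^3$ tests have third index $l$.

A rejected guess $\xi\psi_j$ contributes $2\xi$ to the maximum bounding $U$. The additional rule for level $0$ contributes at most $2\max_tX_t/\tau_0$, and Jensen's inequality gives $\mathbb E\max_tX_t\le G+\sigma T^{1/p}\le\tau_0$. For each level there is one guess with $\xi\in[2^r,2^{r+1})$, so
$$
\mathbb EU\le18+48\,w4^{1-w}\sum_{l\ge0}(l+1)^32^{-l}\sum_{r\ge3}(r+1)2^{-r}\le C.\qquad\blacksquare
$$

**Lemma 4.2 (Clipping costs).** Let $I'$ be the set of active rounds in a fixed interval of length $n$. For every $k$,
$$
\mathbb E\sum_{t\in I'}\phi_{b_{t,k}}(X_t)\le C\tau_k\,(n/m_k+k+w). \tag{4.5}
$$
For $j>k$ and $h=\operatorname{par}_k(j)$,
$$
\mathbb E\sum_{t\in I'}\omega_{t,k,j}\big[\min\{\phi_{b_{t,j}}(X_t),b_{t,h}\}-3a_{t,j}\big]\le C(h+w)\tau_h. \tag{4.6}
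$$

*Proof.* We have $\phi_b-\phi_{2b}\le\min\{\phi_b,b\}$. Telescoping over powers of two $b$ gives
$$
\phi_{b_{t,k}}(X_t)\le\phi_{\tau_k}(X_t)+\sum_{b:\ b_{t,k}\le b<\tau_k}\min\{\phi_b(X_t),b\}.
$$
For fixed $b$, the rounds of $I'$ with $b_{t,k}\le b$ form an interval. By (4.4) for the test $(k,k,k)$, their contribution is at most $b(n/m_k+\kappa_k+1)$. The powers of two below $\tau_k$ sum to at most $2\tau_k$. Together with (3.3), this proves (4.5).

For (4.6), write $a_t=a_{t,j}$. Let $l(a)$ be the largest $l\in\{h+1,\ldots,j\}$ with $\psi_l\le a$, and let $l(a)=h$ if there is none. Put $\theta_t=m_{l(a_t)}a_t$. Then
$$
\min\{\phi_{b_{t,j}}(X_t),b_{t,h}\}\le\min\{\phi_{b_{t,j}}(X_t),\theta_t\}+\mathbf 1\{l(a_t)>h\}\,\phi_{\theta_t}(X_t). \tag{4.7}
$$
If $l(a_t)=h$, this holds because $b_{t,h}\le m_ha_t=\theta_t$. Otherwise it holds because $\phi_{b_{t,j}}(X_t)>\theta_t$ forces $\phi_{\theta_t}(X_t)=X_t$.

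When $l(a_t)>h$, we have $\theta_t\ge\tau_{l(a_t)}$. By (3.3), the last term of (4.7) has conditional mean at most $2a_t$. The subtree weights and membership in $I'$ are predictable, so $2a_t$ of the $3a_t$ in (4.6) covers this term in expectation.

For the rest, split $I'$ into intervals on which $a_t$ has a constant value $a$, and apply (4.4) with the test $(k,j,l(a))$. If $l(a)=l<j$, then $a<\psi_{l+1}\le\sqrt2\psi_l$. If $l(a)=j$, then $a\le U\psi_j$. The distinct values with $l(a)=l$ therefore sum to at most $2(\sqrt2+U)\psi_l$. The total is at most
$$
2(\sqrt2+U)\sum_{l=h}^j(\kappa_l+1)\tau_l\le C(1+U)(h+w)\tau_h ,
$$
by (3.2). Lemma 4.1 completes the proof. $\blacksquare$

The bound (4.6) does not grow with $j-h$. This is what allows the tree to have very long edges.

**Theorem 4.3 (Local comparison).** Put $\tau_k^*=G\sqrt{m_k}+H_\rho\,\sigma m_k^{1/p}$. If $m_k$ divides $\min I-1$, then Algorithm 1 satisfies
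$$
\mathbb E\operatorname{Regret}_I(u)\le CD\tau_k^*\big[n/m_k+\Lambda_I+w(k+w)\big].
$$

**Proof structure.** The proof is in Appendix C. The point $z_{t,k}$ tracks the comparator, at a cost controlled by (4.5) and the fee of level $k$. The effect of the faster levels is then decomposed along the edges of the tree rooted at $k$. Each edge carries the clipping cost in (4.6), and the levels below that edge offset it through their fees. Summing the remainders over edges gives $w(k+w)$. Summing the estimates along a path gives $H_\rho$.

### 4.3 Dynamic regret on every interval

**Theorem 4.4 (Parameter-free guarantees).** The following hold for every admissible instance, fixed interval, and fixed comparator path.

(a) With the tree of Proposition 3.1(a), Algorithm 1 satisfies (1.1).

(b) For $s\ge1$, with the tree of Proposition 3.1(b), it satisfies
$$
\mathbb E\operatorname{Regret}_I(u)\le Cs\,\mathcal B_I\big(\Lambda_I+\alpha_s(T)\chi_T(n)\big).
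$$

*Proof.* For an arbitrary $w$-tree, put
$$
q=\Lambda_I+w^2\chi_T(n)\ge2,\qquad \mathcal R_I=GD\sqrt{nq}+H_\rho\,\sigma Dn^{1/p}q^\rho .
$$
Both parts follow from $\mathbb E\operatorname{Regret}_I(u)\le C\mathcal R_I$, which we prove by induction on $n$. If $n<q$, the bound $GDn$ in (3.1) suffices.

Otherwise choose $k$ with $n/(2q)<m_k\le n/q$. Then $k\le\log_2(4Tq/n)$. Since $w\le\sqrt q$ and $\log q\le\sqrt q$, we get $w(k+w)\le Cq$. Remove from $I$ the prefix $I_1$ preceding its first round $t$ with $m_k\mid t-1$. By Theorem 4.3, the remainder has expected regret at most $CD\tau_k^*q\le C_1\mathcal R_I$, for a universal $C_1\ge1$.

If $I_1$ is nonempty, its length is $xn$ with $x\le1/2$, and its value of $q$ is at most $q(1+\log(1/x))$. For $0<\eta\le1/2$,
$$
x^{1-\eta}(1+\log(1/x))^\eta\le\sqrt{x(1+\log(1/x))}\le\sqrt{(1+\log2)/2}<0.93 .
$$
Taking $\eta=1/2$ and $\eta=\rho$ gives $\mathcal R_{I_1}\le0.93\,\mathcal R_I$. The induction closes with constant $15C_1$. $\blacksquare$

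## 5. The Statistical Cost of Unknown Noise

Fix $p_0\in[1,2]$ and put $\rho_0=(p_0-1)/p_0$. In this section $p$ ranges over $(1,2]\cap[p_0,2]$, and $1/\rho_0=\infty$ when $p_0=1$. Learners may be randomized and may know $p_0$.

### 5.1 A lower bound from nested rare events

**Theorem 5.1 (Constant versus adaptation cost).** Let $W\ge K\ge8$ be integers with $\min\{T,1/\rho_0\}\ge F_{2K+1}(W)$. Suppose that a learner, possibly supplied with $G$, satisfies
$$
\mathbb E\operatorname{Regret}_I(u)\le C_0\,\mathcal B_I\big(1+W\chi_T(n)\big)
$$
for all $\sigma$ and $p$, all admissible instances, all intervals, and all constant comparators. Then $C_0\ge K/70$.

*Proof.* Rescaling losses and observations, we may take $G=K/2$. Choose $x_\pm\in\mathcal X$ at distance $D$. Put $\mathbf e=(x_+-x_-)/D$ and $\zeta(x)=\langle\mathbf e,x-x_-\rangle/D\in[0,1]$. Every instance below has independent observations $g_t=Y_t\mathbf e$ and fixed losses $\ell_t(x)=D\zeta(x)\,\mathbb EY_t$. Let $T_0=2^{\lfloor\log_2T\rfloor}$, and set $Y_t=0$ after round $T_0$.

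**Nested blocks.** We build a tree whose nodes have a rank, a block of rounds, and an integer label. The root has rank $K$, block $[T_0]$, and label $W$. A node with label $h$ cuts its block into consecutive pieces of length $T_04^{-h}$. If its rank is $s>1$, these pieces are the blocks of its children, which have rank $s-1$. If its rank is one, the pieces are called *test windows*.

Nodes are created in depth-first preorder, visiting children from the latest block to the earliest. Each new label is $K$ times the previous label. The labels and the numbers of children do not depend on $T_0$.

We claim that, after the subtree of a rank-$s$ node with label $h$ is complete, the next unused label is at most $F_{2s}(h)$. For $s=1$, it is $Kh\le h^2\le F_2(h)$. A node of rank $s+1$ has at most $4^h$ children, and the first has label $Kh\le4^h$. By induction and (3.4), the next unused label is at most
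$$
F_{2s}^{(4^h)}(4^h)=F_{2s+1}(4^h)\le F_{2s+1}(F_{2s+1}(h))\le F_{2s+2}(h).
$$
This proves the claim, so every label satisfies $Kh\le F_{2K}(W)$. Since $F_{2K+1}(W)\ge2^{F_{2K}(W)}$, every label satisfies
$$
T_0\ge16^h,\qquad 1/h\ge\rho_0. \tag{5.1}
$$
In particular, all lengths are integers and the test windows partition $[T_0]$. Labels are distinct and at least $W$, so $\sum_\nu2^{-h_\nu}\le2^{1-W}$, where $h_\nu$ is the label of node $\nu$.

**The persistent instance.** On each round of its block, node $\nu$ independently emits $M_\nu=T_02^{-h_\nu}$ with probability $1/M_\nu$, and zero otherwise. Let $Y_t$ be $-K/2$ plus the emissions of the $K$ nodes covering $t$. Each emission has mean one, so $\mathbb EY_t=K/2$ on $[T_0]$. The instance is admissible with $p=2$ and $\sigma^2=2^{1-W}T_0$.

On $[T_0]$ we have $1+W\chi_T(T_0)\le2W$. By (5.1) and $W\ge8$,
$$
\mathcal B_{[T_0]}(2W)/D\le\tfrac W2\sqrt{2WT_0}+T_0\sqrt{4W2^{-W}}\le T_0 .
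$$
The assumed guarantee against $x_-$ gives
$$
\frac K2\sum_{t\le T_0}\mathbb E\,\zeta(x_t)\le C_0T_0. \tag{5.2}
$$

**A second explanation for each window.** Fix a test window $I$. Let $\nu_s$ be the rank-$s$ node covering it, with block $J_s$, and put $J_0=I$. Let $h$ be the label of $\nu_1$, so that $n=|I|=T_04^{-h}\ge4^h$.

Define an alternative instance by suppressing the emissions of $\nu_s$ on $J_{s-1}$, for each $s=1,\ldots,K$, and setting $Y_t=0$ after $I$. All means lie in $[-K/2,K/2]$. On $I$ there is no noise and $Y_t=-K/2$.

Consider a round $t$ before $I$, and let $s$ satisfy $t\in J_s\setminus J_{s-1}$. The nodes $\nu_{s+1},\ldots,\nu_K$ are suppressed at $t$. The remaining sources are $\nu_s$ and $s-1$ nodes whose blocks precede $J_{s-1}$. Those $s-1$ nodes were created after $\nu_1$, so their labels are at least $Kh$.

Choose $p$ with $\rho=1/h$, which (5.1) permits. An emission of $\nu$ has $L^p$ norm $M_\nu^\rho$, and centering at most doubles this. By Minkowski's inequality,
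$$
\|Y_t-\mathbb EY_t\|_{L^p}\le2T_0^\rho(1+K2^{-K})\le3T_0^\rho .
$$
The alternative is thus admissible with $\sigma=3T_0^\rho$.

Put $q=1+W\chi_T(n)$. Since $8\le W\le h$ and $\chi_T(n)\le1+(2h+1)\log2$, we have $q\le2h^2\le2^h$. Consequently
$$
G\sqrt{nq}\le h^2\sqrt n\le n,\qquad \sigma n^{1/p}q^\rho=3n(T_0/n)^\rho q^\rho\le24n .
$$
Write $\mathbb E^I$ for expectation under the alternative. The guarantee against $x_+$ gives
$$
\frac K2\sum_{t\in I}\mathbb E^I[1-\zeta(x_t)]\le25C_0n. \tag{5.3}
$$

**Coupling.** Run the two instances with the same seed and emissions. Their observations agree through the end of $I$ unless a suppressed emission is nonzero. This has probability at most
$$
\sum_{s=1}^K\frac{|J_{s-1}|}{M_{\nu_s}}=\sum_{s=1}^K2^{-h_{\nu_s}}\le\frac14 .
$$
By (5.3), the persistent instance therefore satisfies $\sum_{t\in I}\mathbb E\zeta(x_t)\ge n(3/4-50C_0/K)$. Summing over test windows and applying (5.2) yields $3K/8-25C_0\le C_0$. Hence $C_0\ge3K/208\ge K/70$. $\blacksquare$

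### 5.2 The exact price and the attainable adaptation costs

Let $\mathsf P(T,p_0)$ be the infimum of the constants $C_0$ for which some learner guarantees
$$
\mathbb E\operatorname{Regret}_I(u)\le C_0\,\mathcal B_I(\Lambda_I+\chi_T(n))
$$
for all $G,\sigma,p$, all admissible instances, and all fixed $I,u$. If $G,\sigma,p$ were supplied, this quantity would be bounded by a universal constant [1].

**Corollary 5.2 (Inverse-Ackermann price).** On every domain $\mathcal X$,
$$
\mathsf P(T,p_0)=\Theta\big(\alpha(\min\{T,1/\rho_0\})\big),
$$
with universal constants. The same holds when $G$ is supplied.

*Proof.* The upper bound is Theorem 4.4(a). Put $A=\alpha(\min\{T,1/\rho_0\})$. If $A\ge19$, take $W=K=\lfloor(A-3)/2\rfloor$. Then
$$
F_{2K+1}(K)\le F_{2K+1}(F_{2K+1}(2))=F_{2K+2}(2)<\min\{T,1/\rho_0\},
$$
and Theorem 5.1 gives $\mathsf P\ge K/70$.

For $A<19$, a positive constant lower bound is enough. Use exact gradients and losses $\pm GD\zeta(x)$ with independent uniform signs. By Khintchine's inequality, the mean regret to the better of $x_\pm$ is at least $GD\sqrt{T/8}=\mathcal B_{[T]}(2)/4$. Some fixed sign sequence attains this, so $\mathsf P\ge1/4$. $\blacksquare$

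**Corollary 5.3 (Costs compatible with a uniform constant).** For a function $f(T)\ge1$, the following are equivalent.

(i) There is a constant $C_0$ such that, for every $T$, some learner guarantees $\mathbb E\operatorname{Regret}_I(u)\le C_0\mathcal B_I(\Lambda_I+f(T)\chi_T(n))$ for all $G,\sigma$, all $p\in(1,2]$, all admissible instances, and all fixed $I,u$.

(ii) There is an $s\ge1$ with $\inf_Tf(T)/\alpha_s(T)>0$.

*Proof.* Theorem 4.4(b) shows that (ii) implies (i), because $\mathcal B_I(cq)\le\sqrt c\,\mathcal B_I(q)$ for $c\ge1$.

Given (i), fix an integer $K\ge8$ with $K>70C_0$, and put $W=\max\{K,\lceil f(T)\rceil\}$. Theorem 5.1 with $p_0=1$ forces $T<F_{2K+1}(W)$. Hence $\alpha_{2K+1}(T)\le W\le Kf(T)$ for every $T$. $\blacksquare$

## 6. Conclusions

For each fixed moment order, unknown noise statistics cost only a constant factor in interval-dynamic regret. Over all moment orders they cost $\Theta(\alpha(T))$, and restoring a uniform constant requires an adaptation cost from a fixed level of the inverse Ackermann hierarchy. The lower bound needs astronomically long horizons. Its role is to rule out a uniform theorem and to show that the factor in (1.1) is intrinsic. All results concern expected regret on fixed intervals under conditional moments. We have not determined the price when exactly one of $\sigma$ and $p$ is supplied.

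## Appendix A. Construction of the trees

We define ranked trees whose nodes are numbered consecutively in preorder. A node of rank zero is a leaf. A node of rank $s\ge1$ with number $r\ge1$ has $r$ leaf children, followed by $r$ children of rank $s-1$. Its subtree has height at most $s$.

Let $E_s(r)$ be the first number after this subtree. Then $E_0(r)=r+1$ and $E_{s+1}(r)=E_s^{(r)}(2r+1)$. We have
$$
E_s(r)\ge r+F_{s-1}(r)\qquad(s\ge1). \tag{A.1}
$$
Indeed, $E_1(r)=3r+1$. Inductively, $E_{s+1}(r)\ge F_{s-1}^{(r)}(2r)\ge F_{s-1}^{(r)}(r)+r$, because $F_{s-1}^{(r)}$ is strictly increasing and integer-valued.

*Proof of Proposition 3.1(b).* Take $w=\lceil\sqrt{\alpha_s(T)}\,\rceil+1$, so that $\alpha_s(T)\le w^2\le9\alpha_s(T)$. By (A.1) and (3.4), a node of rank $s+2$ with number $w$ has a subtree of size at least
$$
F_{s+1}(w)\ge F_s(w^2)\ge T\ge N+1 .
$$
Subtract $w$ from all numbers and keep $\{0,\ldots,N\}$. The result is a $w$-tree of height at most $s+2$. $\blacksquare$

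*Proof of Proposition 3.1(a).* Put $r_1=1$ and $r_{s+1}=E_s(r_s)$. Give $r_s$ the rank-$s$ subtree above, and attach $r_{s+1}$ as one additional, last child of $r_s$. Attach $r_1$ to the root $0$ and keep $\{0,\ldots,N\}$. Node $r$ has at most $2r+1$ children, so this is a $1$-tree.

If $r_s\le r<r_{s+1}$, then $|\operatorname{path}(r)|\le2s$. For $s\ge3$, (A.1) gives $r\ge F_{s-2}(2)$, and hence $s\le\alpha(r)+2$. Thus $|\operatorname{path}(r)|\le6\alpha(r)$ in all cases.

Every nonleaf child of a node $i$ has number at least $2i+1$. All members of $\operatorname{path}(r)$ other than $r$ and its parent are therefore at most $r/2$. It follows that
$$
H_\rho\le2+6\max_{1\le r\le N}\alpha(r)2^{-\rho r/2}.
$$
The maximum is at most $\alpha(T)$. It is also at most $C\alpha(1/\rho)$, since $\alpha(r)\le\alpha(1/\rho)+\lceil\log_2(\rho r)\rceil$ for $r>1/\rho$. $\blacksquare$

## Appendix B. Base and mixing inequalities

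All inequalities in this appendix are pathwise. Fix a level $j$, suppress its index, and let $J\subset I$ be an interval of active rounds.

The projection inequality [20] gives
$$
\langle\tilde g_t,y_t-u_t\rangle\le\frac{b_t}{2D}\big(\|y_t-u_t\|^2-\|y_{t+1}-u_t\|^2\big)+\frac{D\|\tilde g_t\|^2}{2b_t}.
$$
Replacing $u_t$ by $u_{t+1}$ changes a squared distance by at most $2D\|u_{t+1}-u_t\|$. Since $b_t$ is nondecreasing, summation by parts yields
$$
\frac1D\sum_{t\in J}\langle\tilde g_t,y_t-u_t\rangle\le\Lambda_Ib_T+\sum_{t\in J}\frac{\|\tilde g_t\|^2}{2b_t}. \tag{B.1}
$$

**Lemma B.1 (Two comparisons).** For $j\ge1$,
$$
\sum_{t\in J}\lambda_t\beta_t\le4B_T+\sum_{t\in J}\lambda_t\Big(\frac{2\|\tilde g_t\|^2}{b_t}-\frac{\pi_t}2\Big). \tag{B.2}
$$
If $\lambda_{\min J}\ge2^{-j}$, then also
$$
\sum_{t\in J}(\lambda_t-1)\beta_t\le2jB_T+\sum_{t\in J}\Big(\frac{2\|\tilde g_t\|^2}{b_t}+\pi_t\Big). \tag{B.3}
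$$

*Proof.* Put $f_t=\beta_t+\pi_t$ and $\lambda_t'=\lambda_te^{-f_t/B_t}$. From $|\beta_t|\le\|\tilde g_t\|\le b_t$ and $B_t\ge b_t+4\pi_t$ we obtain
$$
|f_t|\le B_t,\qquad f_t^2/B_t\le2\|\tilde g_t\|^2/b_t+\pi_t/2 .
$$
Let $\Delta(\lambda)=\lambda-1-\log\lambda\ge0$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
$$
\lambda_tf_t\le B_t(\lambda_t-\lambda_t')+\lambda_tf_t^2/B_t,
$$
$$
(\lambda_t-1)f_t\le B_t[\Delta(\lambda_t)-\Delta(\lambda_t')]+\lambda_tf_t^2/B_t .
$$
Split $J$ into maximal pieces on which $B_t$ is constant. Its values on these pieces are distinct powers of two, with sum at most $2B_T$.

Within a piece, the weight is raised only when $m_j\mid t-1$. There are at most $2^j$ such rounds in the whole run, and each raise is at most $2^{-j}$. Hence $\sum(\lambda_t-\lambda_t')\le2$ on each piece. Substituting $f_t=\beta_t+\pi_t$ proves (B.2).

Under the additional hypothesis, every piece starts with $\lambda_t\ge2^{-j}$, and so with $\Delta(\lambda_t)\le j$. Neither raising the weight nor capping it at one increases $\Delta$. Hence $\sum[\Delta(\lambda_t)-\Delta(\lambda_t')]\le j$ on each piece. This proves (B.3), because $(1-\lambda_t)\pi_t+\lambda_t\pi_t/2\le\pi_t$. $\blacksquare$

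## Appendix C. Proof of the local theorem

### C.1 Fees and inactive rounds

The definition of $H_\rho$ and a geometric sum give $\sum_{i\in\operatorname{path}_{k'}(j)}\psi_i\le4\tau_j^*/m_j$ for every $k'<j$. Therefore
$$
\pi_{T,j}\le48U\tau_j^*/m_j,\qquad b_{T,j}\le B_{T,j}\le CU\tau_j^*,\qquad \sum_{j\ge k}\tau_j^*\le4\tau_k^*. \tag{C.1}
$$

Let $I'$ be the set of active rounds of $I$. At most one inactive round has a nonzero observation, and $X_t\le\tau_k+\phi_{\tau_k}(X_t)$. By (3.3), the inactive rounds contribute at most $D\tau_k(1+2n/m_k)$ to the linearized regret in (3.1).

On active rounds, suppress $t$ and write
$$
\langle g,x-u\rangle=\langle g-\tilde g_k,x-u\rangle+\langle\tilde g_k,y_k-u\rangle+\langle\tilde g_k,z_k-y_k\rangle+\langle\tilde g_k,x-z_k\rangle. \tag{C.2}
$$

### C.2 The selected level

The third term of (C.2) is zero for $k=0$ and equals $D(\lambda_k-1)\beta_k$ otherwise. On the first round of $I'$, either $m_k\mid t-1$ or $B_{t,k}$ has just become positive. Thus (B.3) applies. We also have
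$$
\|g-\tilde g_k\|+\|\tilde g_k\|^2/b_k=\phi_{b_k}(X).
$$
With (B.1), the first three terms of (C.2) sum over $I'$ to at most
$$
D\Big[3\sum_{t\in I'}\phi_{b_{t,k}}(X_t)+\Lambda_Ib_{T,k}+2kB_{T,k}+n\pi_{T,k}\Big].
$$
By (4.5), (C.1), and Lemma 4.1, the expectation is at most $CD\tau_k^*(n/m_k+\Lambda_I+k+w)$.

### C.3 The faster levels

Work in the tree rooted at $k$ and omit that index. Put $\delta_i=z_i-z_{i-1}$, so that $\|\delta_i\|\le D\lambda_i$ and $\langle\tilde g_i,\delta_i\rangle=D\lambda_i\beta_i$. Since $S_j$ is an interval, $\sum_{i\in S_j}\delta_i$ is a difference of two points of $\mathcal X$. Hence
$$
\Big\|\sum_{i\in S_j}\delta_i\Big\|\le D\omega_j .
$$
Expanding $\tilde g_k-\tilde g_i$ along the path from $k$ to $i$ gives
$$
\langle\tilde g_k,x-z_k\rangle=\sum_{i>k}\langle\tilde g_i,\delta_i\rangle+\sum_{j>k}\Big\langle\tilde g_{\operatorname{par}(j)}-\tilde g_j,\sum_{i\in S_j}\delta_i\Big\rangle
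\le D\sum_{j>k}\big[\lambda_j\beta_j+\omega_j\|\tilde g_{\operatorname{par}(j)}-\tilde g_j\|\big]. \tag{C.3}
$$

Because $b_{\operatorname{par}(j)}\ge b_j$, checking the cases $X\le b_j$ and $X>b_j$ shows that
$$
\|\tilde g_{\operatorname{par}(j)}-\tilde g_j\|+\|\tilde g_j\|^2/b_j=\min\{\phi_{b_j}(X),b_{\operatorname{par}(j)}\}=:V_j .
$$
The fees in (4.3) satisfy
$$
\sum_{i>k}\frac{\lambda_i\pi_i}2\ge6\sum_{j>k}a_j\sum_{i\in S_j}\lambda_i\ge6\sum_{j>k}\omega_ja_j .
$$
Sum (C.3) over $I'$, apply (B.2) to every $j>k$, and use $\lambda_j\le\omega_j$. The last two displays give
$$
\frac1D\sum_{t\in I'}\langle\tilde g_{t,k},x_t-z_{t,k}\rangle\le\sum_{j>k}\Big[4B_{T,j}+2\sum_{t\in I'}\omega_{t,j}(V_{t,j}-3a_{t,j})\Big].
$$
Node $k+r$ has at most $2(r+w)$ children. By (C.1), Lemma 4.1, (4.6), and (3.2), the expectation of the right side is at most
$$
C\tau_k^*+C\tau_k\sum_{r\ge0}(r+w)(k+r+w)2^{-r/2}\le Cw(k+w)\tau_k^* .
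$$
Adding the contributions from C.1 and C.2 and applying (3.1) proves Theorem 4.3. $\blacksquare$
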